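# A Short Proof of PAC-Bayes Bounds for SGDA with Learned Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the PAC-Bayes bounds of Zhou, Lei and Kabán for stochastic gradient descent ascent (SGDA) with data-dependent sampling. The main step is an inequality for the expected product of weakly dependent nonnegative variables, proved by induction and the binomial theorem. It controls the generalization gap through the average sensitivity of the algorithm to its training points. For SGDA, this average obeys the same bound along every index sequence, so the sampling scheme needs no probabilistic analysis. The proof covers the smooth and non-smooth cases, allows any prior, gives explicit constants, and removes the factor $\log^2 n$ from both bounds.

## 1 INTRODUCTION

Stochastic gradient methods must decide which training point to use at each step. Learning this choice from the data can reduce the influence of misleading examples, but it complicates the analysis of generalization. Zhou et al. [2025] addressed this for SGDA. Their main result, Theorem 4.4, bounds the generalization gap simultaneously for all sampling distributions, at the cost of a KL divergence from uniform sampling.

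Their proof has several layers. A recursion of Lei et al. [2021] bounds the stability of SGDA by the number of visits to the most visited example. Chernoff's inequality and a union bound then establish sub-exponential stability under the prior. Finally, a theorem of Zhou et al. [2023] turns that property into a PAC-Bayes bound. This last theorem rests on the moment inequality of Bousquet et al. [2020], where most of the difficulty lies.

In this paper, we replace the moment inequality by an elementary induction. The resulting bound depends on the *average* number of visits per example. With $T$ steps and $n$ examples, this average is always $T/n$, so the layers that control the most visited example disappear as well.

We make the following contributions:

- We prove a product inequality (Lemma A.1) directly on the sample space. It gives an exponential moment bound for stable algorithms in a few lines.
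- We deduce a stronger form of both parts of the SGDA theorem. Stability is also proved from the definitions, and the only probabilistic inequalities used without proof are those of Markov and Jensen.

## 2 RELATED WORK

Uniform stability was introduced by Bousquet and Elisseeff [2002]. Feldman and Vondrák [2019] obtained nearly optimal high-probability bounds, which Bousquet et al. [2020] sharpened and simplified. Fan and Lei [2024] allowed unequal sensitivities, measured by their root mean square.

The closest work is that of Nguyen-Cung and Nguyen [2026a], who removed the remaining factor $\log n$ from the uniform stability bound. They control an exponential moment through an expected product, and we take this idea from them. They bound the product on the Boolean cube by counting fixed points of a random map, and reach general distributions through centering and symmetrization. Their later paper [Nguyen-Cung and Nguyen, 2026b] treats unequal sensitivities and Hilbert-valued sums by interpolation. Both papers cover more general sums than we need. To our knowledge, the inductive proof below and its dependence on the arithmetic mean of the sensitivities are new. Table 1 compares the arguments.

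The induction subtracts a common lower bound from a family of densities, as in Doeblin's minorization. Its recursion on a subset was suggested by inductive proofs of ballot theorems [Takács, 1967].

The other ingredients are standard. London [2017] applied the PAC-Bayes framework [McAllester, 1999] to index sequences. Our stability calculation is a compact version of that of Lei et al. [2021], which follows Hardt et al. [2016] and Bassily et al. [2020] and uses monotonicity of the saddle gradient [Rockafellar, 1970].

| Reference | Concentration argument | Sensitivities enter through |
|---|---|---|
| Bousquet et al. [2020], used by Zhou et al. [2023, 2025] | Dyadic partitions, bounded differences, Marcinkiewicz–Zygmund inequality | Maximum |
| Nguyen-Cung and Nguyen [2026a] | Double centering, fixed-point count, Poincaré and McDiarmid inequalities, transfer from the cube | Maximum |
| Nguyen-Cung and Nguyen [2026b] | Hoeffding decomposition, weak-type estimate, interpolation, duality | Root mean square |
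| This work | One induction | Arithmetic mean |

Table 1: Routes to the concentration step. Of these three statistics of the visit counts, only the arithmetic mean is the same for all index sequences.

## 3 PRELIMINARIES

The sample $S=(z_1,\ldots,z_n)$ consists of independent draws from a distribution $\mathcal D$ on $\mathcal Z$. An algorithm receives $S$ and an index sequence $\phi=(i_1,\ldots,i_T)\in[n]^T$, and outputs $A(S;\phi)$. For a loss $\mathcal L$, the risk and the generalization gap are

$$
R(\mathbf u)=\mathbb E_{z\sim\mathcal D}\,\mathcal L(\mathbf u;z),\qquad
G(S,\phi)=R(A(S;\phi))-\frac1n\sum_{i=1}^n\mathcal L(A(S;\phi);z_i).
$$

A prior $\mathbb P$ is a distribution on $[n]^T$ that does not depend on $S$. A posterior $\mathbb Q$ may depend on $S$, and $\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathbb E_{\phi\sim\mathbb Q}\log(\mathbb Q(\phi)/\mathbb P(\phi))$. All functions are assumed measurable.

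A function $f(S,z)$ has **sensitivities** $b_1,\ldots,b_n\ge0$ if $|f(S,z)-f(S',z)|\le b_j$ for every $z$, whenever $S$ and $S'$ differ only in entry $j$.

## 4 MAIN RESULTS

We now state the bounds for SGDA, which are proved in Appendix A. Let $\mathcal W,\mathcal V\subseteq\mathbb R^d$ be convex, let $M>0$, and let $\ell:\mathcal W\times\mathcal V\times\mathcal Z\to[0,M]$. Norms are Euclidean unless marked otherwise. Write

$$
\mathbf u=(\mathbf w,\mathbf v),\qquad g(\mathbf u;z)=\big(\nabla_{\mathbf w}\ell(\mathbf u;z),\,-\nabla_{\mathbf v}\ell(\mathbf u;z)\big).
$$

**Definition 4.1** (Conditions on the loss)**.** *The loss $\ell$ is convex-concave if it is convex in $\mathbf w$ and concave in $\mathbf v$. It is $L$-Lipschitz if $\|\nabla_{\mathbf w}\ell\|\le L$ and $\|\nabla_{\mathbf v}\ell\|\le L$ everywhere. It is $\alpha$-smooth if $\|g(\mathbf u;z)-g(\mathbf u';z)\|\le\alpha\|\mathbf u-\mathbf u'\|$ for all $\mathbf u,\mathbf u',z$.*

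Starting from a fixed $\mathbf u_0$, SGDA with step size $\eta>0$ computes

$$
\mathbf u_t=\Pi\big(\mathbf u_{t-1}-\eta\, g(\mathbf u_{t-1};z_{i_t})\big),\qquad A(S;\phi)=\mathbf u_T.
$$

In Zhou et al. [2025], $\Pi$ is the identity and the iterates are understood to stay in $\mathcal W\times\mathcal V$. We also allow Euclidean projection onto this set when it is closed.

That paper defines $\mathcal L$ by maximizing over $\mathbf v$, while its proof evaluates $\ell$ at the output pair. We cover both choices:

$$
\mathcal L(\mathbf u;z)=\ell(\mathbf u;z)\qquad\text{or}\qquad
\mathcal L(\mathbf u;z)=\sup_{\mathbf v'\in\mathcal V}\ell((\mathbf w,\mathbf v');z). \tag{1}
$$

Both take values in $[0,M]$. If $\ell$ is $L$-Lipschitz, both are $\sqrt2L$-Lipschitz functions of $\mathbf u$, since a supremum preserves a common Lipschitz constant.

**Theorem 4.2** (PAC-Bayes bounds for SGDA)**.** *Let $\ell$ be convex-concave and $L$-Lipschitz, and let $\mathcal L$ be either loss in (1). Fix any prior $\mathbb P$ and any $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, every posterior $\mathbb Q$ satisfies*

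$$
\mathbb E_{\phi\sim\mathbb Q}[G(S,\phi)]\le
\Big(\mathrm{KL}(\mathbb Q\|\mathbb P)+\log\frac3\delta\Big)\max\Big\{16\beta,\frac{2M}{\sqrt n}\Big\}, \tag{2}
$$

*where*

$$
\beta=4L^2\eta\Big(\sqrt T+\frac Tn\Big).
$$

*If $\ell$ is also $\alpha$-smooth, the same statement holds with*

$$
\beta=4L^2\eta\,e^{\alpha^2\eta^2T/2}\,\frac Tn.
$$

Theorem 4.4 of Zhou et al. [2025] takes $\mathbb P$ uniform. It bounds the same quantity by a constant times $(\mathrm{KL}(\mathbb Q\|\mathbb P)+\log(1/\delta))\max\{B\log^2n,\,M/\sqrt n\}$, where, in the two cases,

$$
B=L^2\eta\Big(\sqrt T+\frac Tn\Big),\qquad
B=L^2\eta\,e^{\alpha^2\eta^2T}\Big(\frac Tn+1+\sqrt{\frac Tn}\Big).
$$

In both cases $\beta\le4B$, so (2) gives these bounds for $n\ge2$ and saves the factor $\log^2n$. For $n=1$ they follow from $G\le M$.

The confidence terms agree up to a constant: $\log(3/\delta)\le3\log(1/\delta)$ for $\delta\le1/2$, and similarly for $\delta$ below any fixed number less than one. This includes the range $\delta\le1/n$ used in the original proof. As $\delta\to1$, a constant inside the logarithm is necessary (Appendix B).

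At fixed confidence and bounded KL divergence, (2) is $O(1/\sqrt n)$ for $T=n^2$ and $\eta=T^{-3/4}$. In the smooth case, $T=n$ and $\eta=1/\sqrt n$ give the same rate.

## 5 CONCLUSIONS

We derived the PAC-Bayes bounds for SGDA from a product inequality and a deterministic stability calculation. Because only the average sensitivity matters, the argument applies to each index sequence separately. Priors such as random reshuffling or cyclic order therefore need no further analysis. It would be interesting to see whether they lead to better learned sampling schemes.

## A APPENDIX: PROOF OF THE BOUNDS FOR SGDA

We state three lemmas, prove them, and then deduce Theorem 4.2.

### A.1 CONCENTRATION

If $f(S,z)$ did not depend on $S$, the variables $f(S,z_i)$ would be independent and their expected product would factor. The first lemma shows that one correction term accounts for the dependence.

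**Lemma A.1** (Product inequality)**.** *Let $f:\mathcal Z^n\times\mathcal Z\to[0,\infty)$ be bounded, with sensitivities $b_1,\ldots,b_n$. Suppose that $\mathbb E_{z\sim\mathcal D}f(S,z)\le m$ for every $S$. Then the variables $X_i=f(S,z_i)$ satisfy*

$$
\mathbb E_S\Big[\prod_{i=1}^nX_i-2\sum_{i=1}^nb_i\prod_{j\ne i}X_j\Big]\le m^n.
$$

**Lemma A.2** (Exponential moment)**.** *Fix $\phi$. Suppose that $\mathcal L(A(S;\phi);z)$ takes values in $[0,M]$ and has sensitivities $\beta_1,\ldots,\beta_n$ with $\frac1n\sum_j\beta_j\le\beta$. If $0<\theta\le n/(2M)$ and $16\theta\beta\le1$, then*

$$
\mathbb E_S\,e^{\theta G(S,\phi)}\le2e^{\theta^2M^2/n}.
$$

### A.2 STABILITY IN THE NON-SMOOTH AND SMOOTH CASES

**Lemma A.3** (Sensitivities of SGDA)**.** *Let $\ell$ be convex-concave and $L$-Lipschitz. Fix $\phi$ and put $N_j=|\{t:i_t=j\}|$. For either loss in (1), $\mathcal L(A(S;\phi);z)$ has sensitivities*

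$$
\beta_j=4L^2\eta(\sqrt T+N_j).
$$

*If $\ell$ is also $\alpha$-smooth, one may take $\beta_j=4L^2\eta\,e^{\alpha^2\eta^2T/2}N_j$.*

### A.3 PROOFS

*Proof of Lemma A.1.* We use strong induction on $n$. For $n=0$, both sides equal one. Let $n\ge1$. For $J\subseteq[n]$, define the polynomial

$$
D_J(x)=\prod_{i\in J}x_i-2\sum_{i\in J}b_i\prod_{j\in J\setminus\{i\}}x_j.
$$

We must show that $\mathbb E D_{[n]}(X)\le m^n$. Expanding $\prod_i(a_i+x_i)$ and applying $1-2\sum_ib_i\,\partial/\partial x_i$ gives the identity

$$
D_{[n]}(a+x)=\sum_{J\subseteq[n]}\Big(\prod_{i\notin J}a_i\Big)D_J(x). \tag{3}
$$

Put $s=\sum_ib_i$, fix any $S_0\in\mathcal Z^n$, and split $f$ into

$$
a(z)=\max\{f(S_0,z)-s,\,0\},\qquad r(S,z)=f(S,z)-a(z).
$$

Since $f\ge0$ and $|f(S,z)-f(S_0,z)|\le s$, we have $0\le r\le2s$. The function $r$ has the same sensitivities as $f$. With $\mu=\mathbb E_za(z)$, it also satisfies $0\le\mathbb E_zr(S,z)\le m-\mu$.

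Apply (3) with $a_i=a(z_i)$ and $x_i=r(S,z_i)$, so that $a_i+x_i=X_i$. We claim that, for every $J$,

$$
\mathbb E\Big[\Big(\prod_{i\notin J}a_i\Big)D_J(x)\Big]\le\mu^{n-|J|}(m-\mu)^{|J|}. \tag{4}
$$

If $J\ne[n]$, condition on $(z_i)_{i\notin J}$. The induction hypothesis, applied to $r$ as a function of the remaining entries, bounds the conditional mean of $D_J(x)$ by $(m-\mu)^{|J|}$. The $a_i$ with $i\notin J$ are fixed by the conditioning. They are nonnegative and independent with mean $\mu$, so (4) follows.

If $J=[n]$, then (4) holds because $D_{[n]}(x)\le0$. This is immediate when some $x_i=0$. Otherwise $0<x_i\le2s$ for all $i$, so $\sum_i2b_i/x_i\ge1$ and

$$
D_{[n]}(x)=\Big(1-\sum_i\frac{2b_i}{x_i}\Big)\prod_ix_i\le0.
$$

Summing (4) over $J$ gives $(\mu+m-\mu)^n=m^n$. □

*Proof of Lemma A.2.* Apply Lemma A.1 to

$$
f(S,z)=1+\frac\theta n\Big(R(A(S;\phi))-\mathcal L(A(S;\phi);z)\Big),
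$$

with $m=1$ and $b_j=2\theta\beta_j/n$. Here $|f-1|\le\theta M/n\le1/2$. Thus $X_i\ge1/2$ and $\sum_i2b_i/X_i\le8\theta\beta\le1/2$, so the lemma gives $\mathbb E\prod_iX_i\le2$.

Now $\sum_i(X_i-1)=\theta G(S,\phi)$, and $1+y\ge e^{y-y^2}$ for $|y|\le1/2$. Hence

$$
\prod_iX_i\ge\exp\big(\theta G(S,\phi)-\theta^2M^2/n\big).
$$

Taking expectations proves the claim. □

*Proof of Lemma A.3.* The tangent inequalities for convexity in $\mathbf w$ and concavity in $\mathbf v$ give

$$
\langle g(\mathbf u;z),\mathbf u-\mathbf u'\rangle\ge\ell((\mathbf w,\mathbf v');z)-\ell((\mathbf w',\mathbf v);z).
$$

Exchanging $\mathbf u$ and $\mathbf u'$ and adding, we obtain

$$
\langle g(\mathbf u;z)-g(\mathbf u';z),\mathbf u-\mathbf u'\rangle\ge0. \tag{5}
$$

Let $\mathbf u_t,\mathbf u_t'$ be the iterates on two samples that differ only in entry $j$. Put $\Delta_t=\|\mathbf u_t-\mathbf u_t'\|$ and $c=2\sqrt2L\eta$. Note that $\Delta_0=0$, that $\|g\|\le\sqrt2L$, and that $\Pi$ does not increase distances.

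If $i_t=j$, the triangle inequality gives $\Delta_t\le\Delta_{t-1}+c$. Otherwise both runs use the same example $z$, and (5) gives

$$
\Delta_t^2\le\Delta_{t-1}^2+\eta^2\|g(\mathbf u_{t-1};z)-g(\mathbf u_{t-1}';z)\|^2.
$$

The last term is at most $c^2$. In the smooth case it is also at most $\alpha^2\eta^2\Delta_{t-1}^2$.

Let $k_t$ count the visits to $j$ in the first $t$ steps. Since $(\sqrt{t-1}+k)^2+1\le(\sqrt t+k)^2$ for $k\ge0$, induction on $t$ yields

$$
\Delta_t\le c(\sqrt t+k_t),\qquad\text{and, in the smooth case,}\qquad
\Delta_t\le c\,k_t(1+\alpha^2\eta^2)^{t/2}.
$$

Take $t=T$, use $1+y\le e^y$, and multiply by the Lipschitz constant $\sqrt2L$ of $\mathcal L$. □

*Proof of Theorem 4.2.* Every $\phi$ satisfies $\sum_jN_j=T$. In both cases, the sensitivities in Lemma A.3 therefore have mean $\beta$. Set $\theta=1/\max\{16\beta,\,2M/\sqrt n\}$. Lemma A.2 applies to every $\phi$, so

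$$
\mathbb E_S\,\mathbb E_{\phi\sim\mathbb P}\,e^{\theta G(S,\phi)}\le2e^{1/4}<3.
$$

By Markov's inequality, $\mathbb E_{\mathbb P}e^{\theta G}\le3/\delta$ with probability at least $1-\delta$. On this event, Jensen's inequality gives, for every $\mathbb Q$ with finite divergence,

$$
\theta\,\mathbb E_{\mathbb Q}G-\mathrm{KL}(\mathbb Q\|\mathbb P)
=\mathbb E_{\mathbb Q}\log\frac{e^{\theta G}\,\mathbb P(\phi)}{\mathbb Q(\phi)}
\le\log\mathbb E_{\mathbb P}e^{\theta G}\le\log\frac3\delta.
$$

This is (2), which is trivial when the divergence is infinite. □

## B APPENDIX: TWO REMARKS ON THE STATEMENT

These examples explain the formulation in Section 4. They play no part in the proof.

**The confidence term.** Take $n=3$, $T=1$, $\eta=1/2$, $\mathcal W=\mathcal V=[-1,1]$ and $\mathbf u_0=0$. Let $\ell=1-wz$, with $z$ uniform on $\{-1,1\}$, and let $\mathbb Q=\mathbb P$ be uniform. Every sample satisfies

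$$
\mathbb E_{\mathbb Q}G=\frac12\Big(\frac{z_1+z_2+z_3}3\Big)^2\ge\frac1{18}.
$$

A bound proportional to $\mathrm{KL}+\log(1/\delta)$ tends to zero as $\delta\to1$, and so eventually fails for every sample. A statement for all $\delta\in(0,1)$ thus needs a constant inside the logarithm.

**The position of the maximum.** In (1), the maximum belongs to the loss of each example. One might instead place it outside the averages, as in the minimax objective:

$$
\widetilde G=\max_{\mathbf v}\mathbb E_z\ell((\mathbf w_T,\mathbf v);z)-\max_{\mathbf v}\frac1n\sum_i\ell((\mathbf w_T,\mathbf v);z_i).
$$

Neither bound holds for $\widetilde G$, even with the factor $\log^2n$. To see this, let $z$ be uniform on the standard basis of $\mathbb R^{n^3}$. Define a continuous $h$ by $h(x)=-x$ for $x\le1$ and $h'(x)=\min\{x-2,0\}$ for $x\ge1$. For $0<\epsilon\le1/2$, set

$$
\ell((\mathbf w,\mathbf v);z)=5+h(\langle\mathbf w,z\rangle)+\langle\mathbf w/\sqrt n-z,\,\epsilon\mathbf v\rangle,
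$$

$$
\mathcal W=\{\mathbf w:\min_kw_k\ge-1,\ \|\mathbf w\|_1\le2\sqrt n\},\qquad
\mathcal V=\{\mathbf v:\|\epsilon\mathbf v\|_\infty\le1,\ \|\epsilon\mathbf v\|\le\sqrt n\}.
$$

The assumptions hold with $M=9$ and $L=\alpha=2$. Take $\mathbf u_0=0$, $T=n^2$, $\eta=n^{-3/2}$, and $\mathbb Q=\mathbb P$ uniform. At fixed confidence, both bounds tend to zero as $n\to\infty$.

For fixed $n$, there are finitely many pairs $(S,\phi)$. As $\epsilon\to0$, each trajectory converges to one with $\mathbf v_t=0$, $\mathbf w_t\ge0$ and $\|\mathbf w_t\|_1\le\sqrt n$. Hence no projection is needed for small $\epsilon$. Moreover, $\widetilde G$ is a continuous function of $\mathbf w_T$ that does not otherwise involve $\epsilon$, so it suffices to evaluate it in this limit.

With probability $1-o(1)$, the $z_j$ are distinct. Each $N_j$ has mean $n$ and variance at most $n$. So, with $\mathbb P$-probability $1-o(1)$, we have $\max_j\eta N_j\le1$ and $\sum_j|N_j/T-1/n|\le n^{-1/4}$. On these events,

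$$
\mathbf w_T/\sqrt n=\sum_j(N_j/T)z_j.
$$

Choosing $\epsilon\mathbf v=\sum_jz_j$ shows that the first maximum in $\widetilde G$ is at least $6-o(1)$. The second is at most $5+n^{-1/4}$. Since $|\widetilde G|\le9$, it follows that $\mathbb E_{\mathbb Q}\widetilde G\ge1-o(1)$ with probability $1-o(1)$.
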